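# The Generalization Cost of AdaGrad's Implicit Bias on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the test errors of the limit directions of AdaGrad and gradient descent on separable Gaussian data, with $N$ samples in dimension $p$ and $N/p\to\alpha$. For isotropic data and every teacher, AdaGrad with a stable step size $\eta$ and offset $\epsilon$ either finds asymptotically the same direction as gradient descent or has a strictly larger test error, provided $p\eta\sqrt\epsilon\to\infty$. This proviso is sharp. If few features are correlated with the label and $\eta$ is small, AdaGrad performs at chance exactly when $\alpha\le2$, however strong the signal. For one informative feature we obtain its entire learning curve.

## 1 Introduction

Adaptive methods often generalize worse than gradient descent (GD) (Wilson et al., 2017). One hopes to explain this by comparing the classifiers they select. For separable logistic regression, GD converges in direction to the maximum margin separator (Soudry et al., 2018). Qian and Qian (2019) proved that AdaGrad (Duchi et al., 2011) maximizes a weighted margin, with weights given by its limiting learning rates. They asked whether this bias explains the generalization gap and how it depends on the hyperparameters. The obstacle is that the weights are an unknown function of the whole trajectory.

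Constructed regression examples can favor either kind of method (Wilson et al., 2017; Shah et al., 2020). Gunasekar et al. (2018) and Wang et al. (2021) gave evidence that AdaGrad's direction depends on its initial conditions. Gronich and Vardi (2026) proved such a dependence for Adam on deep linear networks, without studying test errors.

Sharp test errors are known when the geometry is fixed in advance. Montanari et al. (2019) and Deng et al. (2022) treat the Euclidean margin, and Salehi et al. (2020) treat other convex potentials. Kim et al. (2026) show that row normalization beats Adam and Muon on many-class Gaussian data. These results do not cover AdaGrad's weights, which are computed along a trajectory on the same data that they are used to classify.

We answer both questions of Qian and Qian in the standard high-dimensional Gaussian models. The mechanism is that informative features accumulate the largest gradients, so AdaGrad penalizes them most.

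### 1.1 Our Contribution

- We prove that GD dominates AdaGrad on isotropic data when the step size is stable and $p\eta\sqrt\epsilon\to\infty$. For every teacher, any nonvanishing difference between the two directions strictly increases AdaGrad's error. The result fails at every constant value of $p\eta\sqrt\epsilon$.
- We find a phase transition at Cover's capacity $N=2p$. With a sparse signal and a small step size, AdaGrad is at chance up to this point and better than chance beyond it, for any well-conditioned covariance. For one informative feature in isotropic noise we give an exact formula that does not involve the trajectory.
- For a teacher with $k$ equal entries, we show that the number $k\eta\sqrt\epsilon$ decides whether there is a gap. In particular, the limit direction does change with the learning rate. It also changes with the initialization.

Our method bounds the weights coarsely and then treats all weights obeying these bounds at once.

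### 1.2 Paper Organization

Section 2 describes the model. Section 3 estimates the limiting learning rates, compares the two directions, establishes the phase transition, and examines what controls the gap. Section 4 lists what remains open. Proofs are in the Appendix.

## 2 Problem Setup

We absorb each label into its feature vector, so $x_n\in\mathbb R^p$ stands for $y_nx_n$. Let $X$ have rows $x_1^T,\dots,x_N^T$, and put
$$\mathcal L(w)=\frac1N\sum_{n=1}^N l(w^Tx_n),\qquad l(u)=\log(1+e^{-u}),\qquad \beta=\frac{\|X\|^2}{4N}.$$
Then $\mathcal L$ is $\beta$-smooth and $\|\nabla\mathcal L\|\le2\sqrt\beta$. With $g(t)=\nabla\mathcal L(w(t))$, $\eta>0$ and $\epsilon\ge0$, the AdaGrad iterates are
$$w_i(t+1)=w_i(t)-\eta\frac{g_i(t)}{D_i(t)},\qquad D_i(t)=\Big(\epsilon+\sum_{j=0}^tg_i(j)^2\Big)^{1/2}.\tag{1}$$
Using the summed loss only rescales $\epsilon$ by $N^2$. We write
$$D_i(-1)=\sqrt\epsilon,\quad D_i=\lim_{t\to\infty}D_i(t),\quad \bar D=\frac1p\sum_iD_i,\quad \|w\|_D^2=\sum_iD_iw_i^2,\quad \omega=\eta\sqrt\epsilon .$$
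Thus $D_i$ is $1/h_{\infty,i}$ in the notation of Qian and Qian. On the feasible set $F=\{w:w^Tx_n\ge1\ \forall n\}$ define
$$\widehat w=\arg\min_F\|w\|,\qquad \widetilde w=\arg\min_F\|w\|_D .$$
GD with a small constant step converges in direction to $\widehat w$ (Soudry et al., 2018, Theorem 3).

**Assumption 1.** The samples are i.i.d., with $x_n=A\xi_n$ and $\xi_n=s_n\theta+z_n$, where:

- the teacher $\theta$ is a unit vector, and $z_n\sim\mathcal N(0,I-\theta\theta^T)$ is independent of $s_n$;
- $s_n$ has a fixed density $\pi$, with $\pi(u)\ge\pi(-u)$ for $u>0$, $\mathbb Es>0$ and $\mathbb Es^2<\infty$;
- $\|A\|$ and $\|A^{-1}\|$ are bounded as $p\to\infty$.

We call the data *isotropic* if $A=I$. The assumption covers Gaussian features labelled by a halfspace, with or without label flips, as well as logistic and probit teachers and symmetric Gaussian mixtures.

Let $G\sim\mathcal N(0,1)$ be independent of $s$. The test error of $w$ depends only on its *overlap* $m(w)=\theta^TA^Tw/\|A^Tw\|$:
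$$\operatorname{Err}(w)=\mathcal E(m(w)),\qquad \mathcal E(m)=\mathbb P\big(ms+\sqrt{1-m^2}\,G<0\big).$$
For $\sigma\ge0$ define the degree-two homogeneous function
$$Q(\kappa,m,\sigma)=\sigma^2-\alpha\,\mathbb E(\kappa-ms-\sigma G)_+^2 .$$
For $|m|<1$, let $\gamma(m)$ be the unique root $\kappa$ of $Q(\kappa,m,\sqrt{1-m^2})=0$. When positive, it is the best limiting margin on the $\xi_n$ of a unit vector with overlap $m$.

**Assumption 2.** $N/p\to\alpha\in(0,\infty)$ and $\sup_m\gamma(m)>0$.

This is the separable regime. It includes every $\alpha\le2$, and every $\alpha$ if $s>0$ almost surely.

Both assumptions are in force after Theorem 3.1. The quantities $\theta,A,\eta,\epsilon$ may depend on $p$. Limits of random quantities are in probability as $p\to\infty$, and "w.h.p." means with probability tending to one.

## 3 The Test Error of the Asymptotic Direction

### 3.1 Size of the Limiting Learning Rates

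We begin with estimates valid for any separable dataset. The convergence statement is that of Qian and Qian, which we need without their restriction on $\eta$.

**Theorem 3.1.** Suppose the data are separable and $d_0=\min_iD_i(0)>0$. Then $D$ is finite and $w(t)/\|w(t)\|\to\widetilde w/\|\widetilde w\|$. Moreover:

(i) $\displaystyle \bar D\le2\sqrt\epsilon+\frac{2\mathcal L(w(0))}{\eta p}+2\beta\eta\log_+\frac{2\beta\eta}{d_0}$.

(ii) If $\eta\beta\le\sqrt\epsilon$, then $\sum_i(D_i-D_i(t-1))\le2\mathcal L(w(t))/\eta$ for all $t\ge0$.

(iii) For $0<\delta\le1$ there is a vector $\bar g$ with $\|\bar g-g(0)\|\le\beta\delta$ and $D_i^2\ge\epsilon+T\bar g_i^2$ for all $i$, where
$$T=\max\Big\{1,\ \frac{\delta\sqrt\epsilon}{2\eta\sqrt\beta},\ \frac{\delta^2}{\eta^2p\Lambda_0}\Big\},\qquad \Lambda_0=1+\log\Big(1+\frac{4\beta}{\eta^2d_0^2}\Big).$$

Parts (i) and (ii) limit the number of large weights. Part (iii) forces large weights on the coordinates where the initial gradient is large.

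### 3.2 Comparison with the Direction of GD Iterates

Two overlaps will play a special role.

**Lemma 3.1.** The function $\mathcal E$ is continuous and strictly decreasing, with $\mathcal E(0)=1/2$. The function $\gamma$ has a unique maximizer $\widehat m$, which lies in $(0,1)$. If $\alpha>2$, then $\gamma(m)/m$ has a unique maximizer $m^\circ$ on $(0,1)$, and $m^\circ<\widehat m$.

We put $\widehat\gamma=\gamma(\widehat m)$, and set $m^\circ=0$ when $\alpha\le2$.

The coordinates with large weights depend on the data, so we need a description of the separators that is uniform over small sets of coordinates. For $J\subset\{1,\dots,p\}$ let
$$V_J=\operatorname{span}\big(\theta,\ A^{-1}e_i:i\in J\big),\qquad \operatorname{mar}(v)=\min_nv^T\xi_n .$$
If $A^Tw=v+u$ with $v\in V_J$ and $u\perp V_J$, then the coordinates $w_i$, $i\in J$, depend only on $v$.

**Lemma 3.2.** Let $k_p=o(p)$. There are events $\Omega_p$, with $\mathbb P(\Omega_p)\to1$, that have the following property. Along any sequence of dimensions, take datasets in $\Omega_p$, sets with $|J|\le k_p$, and vectors $v\in V_J$ with $\theta^Tv\to m$ and $\|v-(\theta^Tv)\theta\|\to r$. Let $\kappa,\sigma\ge0$.

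(i) If $u\perp V_J$, $\|u\|^2\to\sigma^2-r^2$ and $\operatorname{mar}(v+u)\to\kappa$, then $Q(\kappa,m,\sigma)\ge r^2$.

(ii) If $Q(\kappa,m,\sigma)>r^2$, there are $u\perp V_J$ with $\|u\|^2\le\sigma^2-r^2$ and $\liminf\operatorname{mar}(v+u)>\kappa$.

The case $J=\emptyset$ shows that the data are separable w.h.p. For $A=I$ it also recovers the known description of GD (Montanari et al., 2019; Deng et al., 2022):
$$\|\widehat w\|\to1/\widehat\gamma,\qquad m(\widehat w)\to\widehat m.\tag{2}$$

Multiplying $v$ by a factor below one reduces every weighted penalty on $J$, whatever the weights are. This operation preserves $r^2/m^2$, which suggests studying
$$R(\kappa,m)=Q\big(\kappa,m,\sqrt{1-m^2}\big)/m^2\qquad(0<m\le1).$$

**Lemma 3.3.** Let $0\le\kappa\le\widehat\gamma$ and $\widehat m\le m\le1$, with $(\kappa,m)\ne(\widehat\gamma,\widehat m)$. Then $R(\kappa,m')>R(\kappa,m)$ for some $m'\in(0,m)$.

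Consequently, if a separator differs from GD's and is at least as accurate, we can reduce its Euclidean norm and its penalty on $J$ together. Such a separator cannot be AdaGrad's limit.

**Theorem 3.2.** Let $A=I$, let $\theta$ be arbitrary, and let $p\omega\to\infty$. Suppose that w.h.p. $\eta\beta\le\sqrt\epsilon$ and $\mathcal L(w(0))\le C$. The initialization may depend on the data. For every $\delta>0$ there is $\delta'>0$ such that, w.h.p.,
$$\Big\|\frac{\widetilde w}{\|\widetilde w\|}-\frac{\widehat w}{\|\widehat w\|}\Big\|\le\delta\qquad\text{or}\qquad \operatorname{Err}(\widetilde w)\ge\operatorname{Err}(\widehat w)+\delta'.$$
In particular, $\operatorname{Err}(\widetilde w)\ge\operatorname{Err}(\widehat w)-o(1)$.

Since $\beta$ is bounded w.h.p., the step size condition holds when $\eta/\sqrt\epsilon$ is below a constant. It plays the role of Assumption 4 of Qian and Qian.

### 3.3 A Phase Transition at Cover's Capacity

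When $\alpha<2$, pure noise features can fit any labels w.h.p. (Cover, 1965). We show that AdaGrad then uses the noise and ignores a sparse signal. We first consider any weights that make the signal much more expensive than an average coordinate.

**Lemma 3.4.** Let $\Gamma=\Gamma_p\to\infty$. Let $D\ne0$ be nonnegative weights, possibly depending on the data, and let $w$ minimize $\|\cdot\|_D$ on $F$. Suppose
$$|m(w)|\le\frac{C\,\|w\|_D}{\|A^Tw\|\sqrt{\Gamma\bar D}}+o(1).\tag{3}$$
If $\alpha\le2$, then $m(w)\to0$. If $\alpha>2$, then w.h.p. $c\le m(w)\le m^\circ+o(1)$ for a constant $c>0$. If $A=I$ and $\theta=e_1$, then $m(w)\to m^\circ$.

Let $\mu=A\theta$, which is proportional to the vector of feature-label correlations. When $\mu$ is sparse, Theorem 3.1 implies (3) for AdaGrad.

**Theorem 3.3.** Suppose $\mu$ is within $o(1)$ of a vector with $k$ nonzero entries. Let $w(0)=0$, $\epsilon\ge0$, $\eta\le1$ and $\Lambda=\log(p/\eta)$, and assume
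$$k\big(\omega+\eta^2\Lambda^2+\Lambda/p\big)\to0.\tag{4}$$

(i) If $\alpha\le2$, then $\operatorname{Err}(\widetilde w)\to1/2$.

(ii) If $\alpha>2$, then w.h.p. $\mathcal E(m^\circ)-o(1)\le\operatorname{Err}(\widetilde w)\le1/2-c$ for a constant $c>0$.

(iii) If $A=I$ and $\theta=e_1$, then $\operatorname{Err}(\widetilde w)\to\mathcal E(m^\circ)$.

For isotropic data the gap to GD is therefore at least $\mathcal E(m^\circ)-\mathcal E(\widehat m)>0$ throughout the separable regime. In case (iii), **GD maximizes $\gamma(m)$, while AdaGrad maximizes $\gamma(m)/m$.**

**Example 3.1.** Take the Gaussian mixture $s\sim\mathcal N(\zeta,1)$ with $A=I$ and $\theta=e_1$, and assume (4). Let $\chi$ be the inverse of $y\mapsto\mathbb E(y-G)_+^2$. Then
$$\mathcal E(m)=\mathbb P(G>\zeta m),\qquad \gamma(m)=\zeta m+\chi\big((1-m^2)/\alpha\big).$$
As $\zeta\to\infty$ we have $\widehat m\to1$, so GD's error tends to zero. For $\alpha\le2$, AdaGrad's limiting error is $1/2$ for every $\zeta$. For $\alpha>2$, the maximizer of $\gamma(m)/m$ does not involve $\zeta$. A stronger signal brings AdaGrad no closer to the teacher.

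### 3.4 Factors Affecting the Generalization Gap

#### 3.4.1 Effects of the Hyperparameters and the Initialization

To see which alternative in Theorem 3.2 occurs, we compare the entries $\theta_i^2$ with $\omega$.

**Proposition 3.1.** Assume the hypotheses of Theorem 3.2.

(i) If $\mathcal L(w(0))\|\theta\|_\infty^2=o(\omega)$, then $\|\widetilde w-\widehat w\|\to0$.

(ii) If $w(0)=0$ and $\sum_{i:\theta_i^2\ge c\omega}\theta_i^2\ge c$ for some $c>0$, then w.h.p. $\operatorname{Err}(\widetilde w)\ge\operatorname{Err}(\widehat w)+c'$ for some $c'>0$.

**Example 3.2.** Let $A=I$ and $w(0)=0$, and let $\theta$ have $k$ entries equal to $k^{-1/2}$. Assume $\eta\le1$ and $k(\eta^2\Lambda^2+\Lambda/p)\to0$, and let $\epsilon\ge0$ be arbitrary. If $k\omega$ is bounded below, then $p\omega\to\infty$ and $\sqrt\epsilon/\eta=\omega/\eta^2\to\infty$, so Proposition 3.1 applies. Together with Theorem 3.3 this gives three regimes.

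| $k\eta\sqrt\epsilon$ | AdaGrad's limit |
|---|---|
| $\to\infty$ | the same direction as GD |
| of order one | strictly larger error than GD |
| $\to0$ | chance for $\alpha\le2$; error at least $\mathcal E(m^\circ)$ for $\alpha>2$ |

For instance, take $\epsilon=1$, $k=\lfloor\sqrt p\rfloor$ and $\alpha\le2$. Lowering $\eta$ from $p^{-1/3}$ to $p^{-1}$ moves the test error from that of GD to $1/2$, on the same data.

The initialization matters as well. Take $s>0$, $\theta=e_1$, and fixed $\eta,\epsilon$ as in Theorem 3.2. Starting at zero gives a positive gap. Starting at $(\log p)\theta$ gives $\mathcal L(w(0))\to0$, and hence GD's direction.

#### 3.4.2 Sensitivity to Rotations at the Critical Scale

When $p\omega$ is bounded, a typical coordinate adapts, and the ranking can depend on the coordinate system. Thus the condition $p\omega\to\infty$ in Theorem 3.2 cannot be replaced by any constant lower bound.

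**Proposition 3.2.** For every $\omega_0>0$ there are an isotropic Gaussian mixture, a ratio $\alpha$, hyperparameters with $p\omega=\omega_0$, and $c>0$ such that, for $w(0)=0$, w.h.p. $\eta\beta\le\sqrt\epsilon$ and:

(i) $\operatorname{Err}(\widetilde w)\le\operatorname{Err}(\widehat w)-c$ if $\theta=p^{-1/2}(1,\dots,1)^T$;

(ii) $\operatorname{Err}(\widetilde w)\ge\operatorname{Err}(\widehat w)+c$ if $\theta$ is drawn uniformly from the sphere.

Part (ii) is analogous to the distortion that Kim et al. (2026) find for Adam with Gaussian class means.

#### 3.4.3 The Case of Adam

Zhang et al. (2024) study full-batch Adam with $\beta_1\le\beta_2$, no stability constant, step sizes $(t+2)^{-a}$ with $0<a\le1$, and an initial gradient with no zero entry. They prove that its normalized $\ell_\infty$ margin converges to the maximum. The next result therefore covers all of its limit directions.

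**Proposition 3.3.** Suppose $\mu$ is within $o(1)$ of a vector with $k=o(p)$ nonzero entries. Then conclusions (i)–(iii) of Theorem 3.3 hold for every minimizer of $\|w\|_\infty$ on $F$.

## 4 Conclusion

On high-dimensional Gaussian data, AdaGrad's implicit bias accounts for a generalization gap. For isotropic data, stable steps and $p\eta\sqrt\epsilon\to\infty$, AdaGrad matches GD only by finding the same classifier. With a sparse signal and small steps, it memorizes the labels until the noise features run out of capacity.

Above capacity, we have bounds for general sparse teachers but an exact value only for one feature. For dense teachers with $p\eta\sqrt\epsilon$ bounded, either method can win, and we have no general criterion. Our statistical results also do not cover mini-batches, non-Gaussian noise or nonlinear models.

# Appendix

Constants $c,C>0$ do not depend on $p$ and may change between lines.

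When using Lemma 3.2, we intersect $\Omega_p$ with finitely many other events of probability tending to one, on which the error terms have deterministic $o(1)$ bounds. We call the resulting datasets *good*. It then suffices to consider an arbitrary sequence of good datasets, and to pass to a subsequence on which the relevant bounded scalars converge. We always include the event that the matrix $\Xi$ with rows $\xi_n^T$ has norm at most $C\sqrt p$. This bounds $\beta$ and the margins of unit vectors.

***Proof of* Theorem 3.1.** Write $\mathcal L_t=\mathcal L(w(t))$. Smoothness gives
$$\mathcal L_{t+1}\le\mathcal L_t-\eta\sum_i\frac{g_i(t)^2}{D_i(t)}+\frac{\beta\eta^2}2\sum_i\frac{g_i(t)^2}{D_i(t)^2}.\tag{5}$$
We use two standard estimates (compare Ward et al., 2019):
$$\frac{g_i(t)^2}{D_i(t)}\ge D_i(t)-D_i(t-1),\qquad \sum_{j=0}^t\frac{g_i(j)^2}{D_i(j)^2}\le1+2\log\frac{D_i(t)}{D_i(0)}.\tag{6}$$

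(i) Summing (5) and applying Jensen's inequality, we get
$$\bar D(t)\le\sqrt\epsilon+\frac{\mathcal L_0}{\eta p}+\beta\eta\Big(\frac12+\log\frac{\bar D(t)}{d_0}\Big).$$
Insert $\log(\bar D(t)/d_0)\le\log(2\beta\eta/d_0)+\bar D(t)/(2\beta\eta)-1$ and let $t\to\infty$. This proves (i) and the finiteness of $D$.

(ii) The last term of (5) is now at most half the magnitude of the preceding one. Sum from $t$ onward and use (6).

(iii) We claim that $\|w(t)-w(0)\|\le\delta$ for every integer $0\le t<T$. If $\epsilon>0$, each step has length at most $2\eta\sqrt{\beta/\epsilon}$, which handles the second term in $T$. If $t<\delta^2/(\eta^2p\Lambda_0)$, then $t\le\eta^{-2}$. Cauchy–Schwarz and (6) give
$$\|w(t)-w(0)\|^2\le t\eta^2p\big(1+\log(1+4\beta t/d_0^2)\big)\le\delta^2 .$$
Let $\bar g$ be the average of the first $\lceil T\rceil$ gradients. The two assertions follow from smoothness and Cauchy–Schwarz.

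For the direction we follow the steepest descent argument of Telgarsky (2013) and Gunasekar et al. (2018). Put
$$\gamma_D=1/\|\widetilde w\|_D,\qquad S_t=\frac1N\sum_n|l'(w(t)^Tx_n)|,\qquad \Delta_t=w(t+1)-w(t).$$
Since $-g(t)^T\widetilde w\ge S_t$, we have $\|g(t)\|_{D^{-1}}\ge\gamma_DS_t$. Finiteness of $D$ gives $g(t)\to0$. Hence all margins diverge, $S_t/\mathcal L_t\to1$, $\Delta_t\to0$ and $\sum_t\|\Delta_t\|_D=\infty$.

Using $l''\le|l'|\le l$ and $D(t)\to D$, we obtain
$$\mathcal L_{t+1}\le\mathcal L_t-(1-o(1))\|g(t)\|_{D^{-1}}\|\Delta_t\|_D+O(\mathcal L_t\|\Delta_t\|^2)\le\mathcal L_t\big(1-(\gamma_D-o(1))\|\Delta_t\|_D\big).$$
Therefore
$$\min_nw(t)^Tx_n\ge-\log\mathcal L_t-O(1)\ge(\gamma_D-o(1))\|w(t)\|_D .$$
Every limit point of $w(t)/(\gamma_D\|w(t)\|_D)$ lies in $F$ and has the same $D$-norm as $\widetilde w$. By uniqueness it equals $\widetilde w$. ∎

***Proof of* Lemma 3.1.** Let $\varphi$ be the standard normal density. Then
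$$\frac{d}{dy}\mathbb P(ys+G<0)=-\int_0^\infty u\varphi(yu)\big(\pi(u)-\pi(-u)\big)\,du<0 .$$
This proves the claims about $\mathcal E$. Continuity at $\pm1$ holds because $s$ has a density.

The function $Q$ is $C^1$, and $\partial_\kappa Q<0$ for $\sigma>0$. So $\gamma$ is $C^1$, and implicit differentiation gives $\gamma'(0)=\mathbb Es>0$. The function
$$f(\kappa,m,\sigma)=\big(\alpha\,\mathbb E(\kappa-ms-\sigma G)_+^2\big)^{1/2}$$
is convex. Hence $\{Q\ge0\}=\{f\le\sigma\}$ is a closed convex cone. Its section at $\kappa=1$ is nonempty by Assumption 2 and excludes the origin. Write the unique shortest point of this section as $(\widehat m,\widehat\sigma)/\widehat\gamma$, with $\widehat m^2+\widehat\sigma^2=1$. By homogeneity, for $|m|\le1$,
$$Q(\kappa,m,\sqrt{1-m^2})\ge0\ \Longrightarrow\ \kappa\le\widehat\gamma,\ \text{ with equality only if }m=\widehat m.\tag{7}$$
Continuity then gives $Q(\widehat\gamma,\widehat m,\widehat\sigma)=0$.

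Suppose $\widehat\sigma=0$. Then $\widehat m=1$ and $s>\widehat\gamma$ almost surely. Dominated convergence gives $Q(\widehat\gamma,\sqrt{1-\sigma^2},\sigma)/\sigma^2\to1$ as $\sigma\downarrow0$, contradicting (7). Thus $|\widehat m|<1$, the point $\widehat m$ is the unique maximizer of $\gamma$, and $\gamma'(\widehat m)=0$. In particular $\widehat m\ne0$.

If $\widehat m<0$, Jensen's inequality in $s$ gives $Q(\widehat\gamma,0,\widehat\sigma)\ge0$. Homogeneity and monotonicity in $\kappa$ give $Q(\widehat\gamma,0,1)\ge0$, again contradicting (7). So $\widehat m\in(0,1)$.

Now let $\alpha>2$ and define
$$\mathcal K=\{(a,b)\in[0,\infty)^2:Q(a,1,b)\ge0\}.$$
This set is nonempty, closed and convex. It is bounded because $Q(a,0,b)<0$ for all nonzero $(a,b)\in[0,\infty)^2$. Let $a^\circ$ be the largest first coordinate in $\mathcal K$. By continuity, $Q(a^\circ,1,\cdot)\le0$, and by convexity its zeros form an interval. This function is analytic for $b>0$, being a Gaussian smoothing, and it tends to $-\infty$. So it has exactly one zero $b^\circ$:
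$$Q(a^\circ,1,b)<0=Q(a^\circ,1,b^\circ)\qquad(b\ne b^\circ).\tag{8}$$
By homogeneity, $m^\circ=(1+b^{\circ2})^{-1/2}$ is the unique overlap at which the ratio $\kappa/m$ attains $a^\circ$. Since $\gamma'(\widehat m)=0$, we have $a^\circ>\widehat\gamma/\widehat m$. By (7), $a^\circ m^\circ\le\widehat\gamma$. Hence $m^\circ<\widehat m$. ∎

We use the following form of Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015).

**Lemma A.1.** Let the matrix $Z$ and the vectors $q,q'$ have independent standard normal entries. For compact sets $U,W$, a continuous function $\psi$ and $y\in\mathbb R$,
$$\mathbb P\Big(\min_{u\in U}\max_{\lambda\in W}\ \lambda^TZu+\psi(u,\lambda)<y\Big)\le2\,\mathbb P\Big(\min_{u\in U}\max_{\lambda\in W}\ \|u\|q^T\lambda+\|\lambda\|q'^Tu+\psi(u,\lambda)\le y\Big).$$

***Proof of* Lemma 3.2.** First fix $J$, $v\in V_J$ and $\kappa,\rho\ge0$, with $\|v\|,\kappa,\rho\le K$. Set
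$$m=\theta^Tv,\qquad\sigma^2=\|v-m\theta\|^2+\rho^2,\qquad a=\kappa\mathbf1-\Xi v .$$
The restriction $Z$ of $\Xi$ to $V_J^\perp$ is a standard Gaussian matrix with $p-o(p)$ columns, independent of $a$ and of the $s_n$. Define
$$F_1=\min_{\|u\|=\rho}\|(a-Zu)_+\|=\min_{\|u\|=\rho}\ \max_{\lambda\ge0,\|\lambda\|\le1}\lambda^T(a-Zu),$$
$$F_2=\min_{\lambda\ge0,\|\lambda\|=1}\big(\rho\|Z^T\lambda\|-\lambda^Ta\big)=\min_{\lambda\ge0,\|\lambda\|=1}\ \max_{\|u\|=\rho}\lambda^T(Zu-a).$$
Apply Lemma A.1, conditionally on $a$, to $-Z$ and to $Z^T$. Up to sign changes of the Gaussian vectors, the two auxiliary values are at least $Y$ and $-Y$ respectively, where
$$Y=\|(a-\rho q)_+\|-\rho\|q'\|.$$

Given the $s_n$, the entries of $a-\rho q$ are distributed as $\kappa-ms_n-\sigma G_n$ with independent standard normal $G_n$. The first norm in $Y$ is $\sigma$-Lipschitz in $(G_n)$, so it concentrates around its root mean square. That root mean square is $\sqrt p\,(f(\kappa,m,\sigma)+o(1))$, uniformly over bounded parameters, on an event for $(s_n)$ of probability tending to one. This follows from the law of large numbers and Lipschitz continuity in the parameters.

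On that event, for each fixed $\delta>0$, the inequalities
$$F_1\ge\sqrt p\,(f-\rho-\delta),\qquad F_2\ge\sqrt p\,(\rho-f-\delta)\tag{9}$$
fail with conditional probability at most $Ce^{-cp}$, where $c=c(K,\delta)$.

There are $e^{o(p)}$ sets $J$. For each of them the parameters $(v,\kappa,\rho)$ have a $\delta$-net of size $e^{o(p)}$. Both $F_1$ and $F_2$ are $C\sqrt p$-Lipschitz in these parameters when $\|\Xi\|\le C\sqrt p$. A union bound thus gives (9), with $C\delta$ in place of $\delta$, for all parameters at once w.h.p. Letting $K\to\infty$ and $\delta\to0$ slowly with $p$ defines $\Omega_p$.

For (i), take $\rho=\|u\|$. Then $F_1=o(\sqrt p)$, and (9) gives $f^2\le\sigma^2-r^2$ in the limit. This is $Q\ge r^2$.

For (ii), choose $\kappa'>\kappa$ with $Q(\kappa',m,\sigma)>r^2$, and take $\rho^2=\sigma^2-r^2$. With $\kappa'$ in place of $\kappa$, (9) gives $F_2>0$ for large $p$. If the compact convex set $\{Zu:\|u\|\le\rho\}$ missed $a+\mathbb R_+^N$, a separating vector $\lambda\ge0$ would give $F_2<0$. Hence $Zu\ge a$ for some such $u$. ∎

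To obtain (2), apply (ii) with $v=\widehat m\theta$, $\sigma=\widehat\sigma$ and any $\kappa<\widehat\gamma$. Then apply (i) and (7) to $\widehat w/\|\widehat w\|$.

***Proof of* Lemma 3.3.** We have
$$\partial_\kappa R(\kappa,m)=-\frac{2\alpha}mH(\kappa,m),\qquad H(\kappa,m)=\mathbb E\Big(\frac\kappa m-s-\frac{\sqrt{1-m^2}}mG\Big)_+ .$$
The expectation $\mathbb E(y-bG)_+$ is nondecreasing in $y$ and in $b\ge0$. So $H$ is nonincreasing in $m$ when $\kappa\ge0$. For $0<m'<m$, integration gives
$$R(\kappa,m')-R(\kappa,m)\ge R(\widehat\gamma,m')-R(\widehat\gamma,m)+2\alpha\Big(\frac1{m'}-\frac1m\Big)\int_\kappa^{\widehat\gamma}H(y,m)\,dy .$$
By (7), $R(\widehat\gamma,\cdot)$ has a unique maximum, equal to zero, at the interior point $\widehat m$.

If $m>\widehat m$, take $m'=\widehat m$. If $m=\widehat m$, then $\kappa<\widehat\gamma$ and the integral is positive. As $m'\uparrow\widehat m$, the last term is at least $c(\widehat m-m')$, while the first difference is $o(\widehat m-m')$. ∎

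***Proof of* Theorem 3.2.** Put $B_i=D_i/\sqrt\epsilon-1\ge0$. Theorem 3.1(ii) gives
$$\sum_iB_i\le2\mathcal L(w(0))/\omega.\tag{10}$$
Let $\delta_p=(p\omega)^{-1/2}$ and $J=\{i:B_i>\delta_p\}$. Then $|J|\le Cp\delta_p=o(p)$. With $P(w)=\sum_{i\in J}B_iw_i^2$, every $w$ satisfies
$$\|w\|^2+P(w)\le\|w\|_D^2/\sqrt\epsilon\le(1+\delta_p)\|w\|^2+P(w).\tag{11}$$

Consider any sequence of good datasets with $\limsup(\operatorname{Err}(\widetilde w)-\operatorname{Err}(\widehat w))\le0$. It suffices to show that the two directions merge along a subsequence. Indeed, a failure of the theorem would give such a sequence with the directions $\delta$ apart.

Write $w=\widetilde w/\|\widetilde w\|=v+u$, with $v\in V_J$ and $u\perp V_J$. Pass to a subsequence on which
$$\operatorname{mar}(w)=1/\|\widetilde w\|\to\kappa,\qquad\theta^Tv\to m,\qquad\|v-(\theta^Tv)\theta\|\to r .$$
By (2), $m\ge\widehat m$. Lemma 3.2(i) gives $R(\kappa,m)\ge r^2/m^2$, so $\kappa\le\widehat\gamma$ by (7).

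Suppose $\tau\in(0,1)$ and $\sigma'\ge0$ satisfy $Q(\kappa,\tau m,\sigma')>\tau^2r^2$. Lemma 3.2(ii), applied to $\tau v$, gives a vector $w'=\tau v+u'$ whose margin eventually exceeds that of $w$. It satisfies
$$\|w'\|^2\le\tau^2m^2+\sigma'^2+o(1),\qquad P(w')=\tau^2P(w).$$
Optimality of $\widetilde w$ implies $\|w\|_D\le\|w'\|_D$. By (11),
$$0\le(1-\tau^2)\limsup P(w)\le\tau^2m^2+\sigma'^2-1.\tag{12}$$

If $(\kappa,m)\ne(\widehat\gamma,\widehat m)$, take $m'$ from Lemma 3.3 and put $\tau=m'/m$. Then
$$Q(\kappa,m',\sqrt{1-m'^2})=m'^2R(\kappa,m')>\tau^2r^2 .$$
This strict inequality persists for some $\sigma'<\sqrt{1-m'^2}$. The right side of (12) is then negative, a contradiction.

Hence $\kappa=\widehat\gamma$, $m=\widehat m$ and $r=0$. Since $\widehat w$ is the projection of the origin onto $F$,
$$\|\widetilde w-\widehat w\|^2\le\|\widetilde w\|^2-\|\widehat w\|^2\to0.\tag{13}$$
The last assertion of the theorem follows from uniform continuity of $\mathcal E$. ∎

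***Proof of* Lemma 3.4.** Rescale $w$ so that $\|A^Tw\|=1$. Let $J=\{i:D_i>\sqrt\Gamma\bar D\}$, so that $|J|\le p/\sqrt\Gamma$. Decompose $A^Tw=v+u$ and pass to limits $\kappa,m,r$ as above. With $\sigma=\sqrt{1-m^2}$, Lemma 3.2(i) gives
$$Q(\kappa,m,\sigma)\ge r^2.\tag{14}$$

Suppose $m\ne0$. Then (3) gives $\|w\|_D^2\ge c\Gamma\bar D$. If $Q(\kappa,\tau m,\sigma')>\tau^2r^2$ for some $\tau\in(0,1)$ and $\sigma'\ge0$, Lemma 3.2(ii) provides a bounded vector $w'=A^{-T}(\tau v+u')$ with a larger margin than $w$. Since $w'_i=\tau w_i$ on $J$, for large $p$ we have
$$\|w'\|_D^2\le\tau^2\|w\|_D^2+C\sqrt\Gamma\bar D<\|w\|_D^2 .$$
This contradicts optimality. Letting $\tau\uparrow1$, we conclude that
$$m\ne0\ \Longrightarrow\ Q(\kappa,m,\sigma')\le r^2\quad\text{for all }\sigma'\ge0.\tag{15}$$

**Case 1: $\alpha<2$.** As $\sigma'\to\infty$, $Q(\kappa,m,\sigma')/\sigma'^2\to1-\alpha/2>0$. So (15) forces $m=0$.

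**Case 2: $\alpha=2$.** Suppose $m\ne0$. If $\kappa\ge m\mathbb Es$, then $\mathbb E(\kappa-ms-\sigma G)_+^2>\sigma^2/2$. For $\sigma>0$ this follows from strict Jensen's inequality in $s$. For $\sigma=0$ it holds because $s$ is not constant. This contradicts (14).

If instead $\kappa<m\mathbb Es$, expand $Q$ at its zero $(0,0,1)$. As $\sigma'\to\infty$,
$$\frac{Q(\kappa,m,\sigma')}{\sigma'}=\sigma'Q\Big(\frac\kappa{\sigma'},\frac m{\sigma'},1\Big)\to4\,\mathbb E[G_+]\,(m\mathbb Es-\kappa)>0 .$$
This contradicts (15). So $m=0$.

**Case 3: $\alpha>2$.** If $m\le0$, Jensen's inequality gives $Q(\kappa,m,\sigma)\le Q(\kappa-m\mathbb Es,0,\sigma)<0$, contradicting (14). Thus $m>0$, and $(a,b)=(\kappa/m,\sigma/m)$ lies in $\mathcal K$. Boundedness of $\mathcal K$ gives $m\ge c$.

By (14) and (15), $b$ maximizes $Q(a,1,\cdot)$. Suppose $b<b^\circ$. The difference $Q(y,1,b^\circ)-Q(y,1,b)$ has derivative in $y$ equal to
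$$-2\alpha\big[\mathbb E(y-s-b^\circ G)_+-\mathbb E(y-s-bG)_+\big]\le0 .$$
The difference is positive at $y=a^\circ$ by (8), hence also at $y=a\le a^\circ$. This contradicts maximality. Therefore $b\ge b^\circ$, that is, $m\le m^\circ$.

Finally, let $A=I$ and $\theta=e_1$, still with $\alpha>2$. If $a<a^\circ$, choose $\tau\in(0,1)$ with $a/\tau<a^\circ$. Then $Q(\kappa,\tau m,\tau mb^\circ)>0$. Apply Lemma 3.2(ii) to $\tau me_1$. The resulting vector has a larger margin than $w$, and its squared $D$-norm is at most
$$\tau^2m^2D_1+C\sqrt\Gamma\bar D\le(\tau^2+o(1))\|w\|_D^2 .$$
This contradicts optimality. So $a=a^\circ$, and (8) gives $b=b^\circ$. ∎

***Proof of* Theorem 3.3.** We verify (3). Let $\nu=\omega+\eta^2\Lambda^2+\Lambda/p$. Let $S$ be a set of $k$ coordinates with $\|\mu_{S^c}\|\to0$. With bars denoting sample means,
$$g(0)=-\tfrac12(\bar s\mu+A\bar z).$$
Condition (4) implies $k=o(p)$, so $\mathbb E\|(A\bar z)_S\|^2\le Ck/N\to0$. Hence
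$$\big\|g(0)_S+\tfrac12(\mathbb Es)\mu_S\big\|\to0.\tag{16}$$

Next, $d_0\ge p^{-2}$ w.h.p. To see this, note that $(A\bar z)_i$ is Gaussian, independent of $\bar s$, with variance $(\|A^Te_i\|^2-\mu_i^2)/N$. If $\mu_i^2\le\|A^Te_i\|^2/2$, then $\mathbb P(|g_i(0)|<p^{-2})\le Cp^{-3/2}$, and a union bound applies. On the other coordinates $|\mu_i|\ge c$, while $\|A\bar z\|_\infty\to0$.

Parts (i) and (iii) of Theorem 3.1 now give
$$\bar D\le C\Big(\sqrt\epsilon+\frac1{\eta p}+\eta\Lambda\Big),\qquad T\ge c\delta^2\max\Big\{\frac{\sqrt\epsilon}\eta,\ \frac1{\eta^2p\Lambda},\ 1\Big\}.$$
Pairing the three terms in order yields $\bar D^2/T\le C\nu/\delta^2$.

Choose $\delta=1/\Gamma=(k\nu)^{1/8}$ and let $U=\{i:D_i<\Gamma\bar D\}$. Since $|\bar g_i|\le D_i/\sqrt T$,
$$\|\bar g_{U\cap S}\|\le C\Gamma\sqrt{k\nu}/\delta=C(k\nu)^{1/4}\to0 .$$
Combining this with $\|\bar g-g(0)\|\le\beta\delta$ and (16), we get $\|\mu_U\|\to0$. For $w=\widetilde w/\|A^T\widetilde w\|$ it follows that
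$$|m(w)|=|\mu^Tw|\le\|\mu\|\,\|w_{U^c}\|+o(1)\le C\|w\|_D/\sqrt{\Gamma\bar D}+o(1).$$
This is (3). Lemmas 3.4 and 3.1 complete the proof. ∎

***Proof of* Proposition 3.1.** We use the notation of the proof of Theorem 3.2.

(i) By (10), $P(\theta)\to0$. For $0<\kappa<\widehat\gamma$, Lemma 3.2(ii) gives $u\perp V_J$ such that $\|\widehat m\theta+u\|\le1$ and $(\widehat m\theta+u)/\kappa\in F$. By (11), $\|\widetilde w\|^2\le\kappa^{-2}+o(1)$. Let $\kappa\uparrow\widehat\gamma$, and use (2) and the inequality in (13).

(ii) The set $S=\{i:\theta_i^2\ge c\omega\}$ has size $O(1/\omega)=o(p)$, so (16) holds with $\mu=\theta$. Take $\bar g$ from Theorem 3.1(iii), and let
$$S'=\{i\in S:|\bar g_i|\ge(\mathbb Es)|\theta_i|/4\}.$$
Then $(\mathbb Es)\|\theta_{S\setminus S'}\|/4\le\beta\delta+o(1)$. For a small fixed $\delta$, the norm $\|\theta_{S'}\|$ is therefore bounded below. On $S'$ we have
$$(1+B_i)^2\ge1+\frac{\delta\bar g_i^2}{2\sqrt\beta\,\omega},$$
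so $B_i$ is bounded below there. In particular $S'\subset J$ for large $p$.

Suppose the conclusion fails. The proof of Theorem 3.2 gives a sequence of good datasets with $\kappa=\widehat\gamma$, $m=\widehat m$ and $r=0$. Then $v=\widehat m\theta+o(1)$, and hence $\liminf P(w)>0$.

On the other hand, let $m'\uparrow\widehat m$. Since $\gamma'(\widehat m)=0$, we can choose $\lambda>\widehat\gamma/\gamma(m')$ with $\lambda=1+o(\widehat m-m')$. Put $\tau=\lambda m'/\widehat m$ and $\sigma'=\lambda\sqrt{1-m'^2}$. Homogeneity gives $Q(\widehat\gamma,\tau\widehat m,\sigma')>0$, and $1-\tau^2\ge c(\widehat m-m')$. By (12),
$$\limsup P(w)\le\frac{\lambda^2-1}{1-\tau^2}\to0,$$
a contradiction. ∎

***Proof of* Proposition 3.2.** Multiplying the data by $a>0$ and replacing $(\eta,\epsilon)$ by $(\eta/a,a^2\epsilon)$ preserves the directions, $\omega$ and the step size condition. We may therefore use the rescaled mixture
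$$x_n=\theta+\frac{\sqrt\alpha}{M}q_n,\qquad q_n\sim\mathcal N(0,I),$$
which corresponds to $s\sim\mathcal N(M/\sqrt\alpha,1)$. We will choose first $M\ge1$, then a tolerance $\delta\in(0,1)$, and finally $\alpha<1/16$. All estimates hold w.h.p., and $c,C$ depend only on $\omega_0$.

We have $\beta\le2$. Set $\epsilon=2\omega_0/p$ and $\eta=\sqrt\epsilon/2$. Let $\bar x$ be the sample mean, and write $\operatorname{av}$ for the average over coordinates. The empirical law of $(\sqrt p\,\theta_i,\sqrt p\,\bar x_i)$ converges in quadratic Wasserstein distance to that of $(\Theta,Y)$, where $Y=\Theta+G/M$. Here $\Theta=1$ in (i), and $\Theta$ is an independent standard normal variable in (ii). In both cases $\operatorname{av}|\sqrt p\,\bar x_i|\ge1/2$.

**Step 1: AdaGrad on the mean.** Run (1) on the single point $\bar x$, and mark its quantities with a star. Its normalized weights have the form
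$$D_i^*(t)/\sqrt\epsilon=(1+\lambda_tp\bar x_i^2)^{1/2},\qquad\lambda_t\ge\lambda_-:=1/(8\omega_0).$$
By Theorem 3.1(ii), their average is at most $C$. So $\lambda_t\le\lambda_+$ for a constant $\lambda_+$ depending only on $\omega_0$. By Cauchy–Schwarz, $\sum_i\bar x_i^2\sqrt\epsilon/D_i^*(t)\ge c$. Each step thus raises the margin $\bar x^Tw^*(t)$ by at least $c|l'(\bar x^Tw^*(t))|$. Hence $l(\bar x^Tw^*(T))\le\delta$ for some integer $T=T(\omega_0,\delta)\ge1$.

**Step 2: the true weights.** The matrix $E=X-\mathbf1\bar x^T$ is independent of $\bar x$. So each of the finitely many vectors $w$ considered below, all determined by $\bar x$, satisfies $\|Ew\|\le2\sqrt{\alpha N}\|w\|$. Consequently,
$$\|\nabla\mathcal L(w)-l'(\bar x^Tw)\bar x\|+|\mathcal L(w)-l(\bar x^Tw)|\le C\sqrt\alpha\,\|w\| .$$
The update of coordinate $i$ is $-\frac12g_i(t)\big(1+\sum_{j\le t}g_i(j)^2/\epsilon\big)^{-1/2}$. It is Lipschitz in the gradient history, with an absolute constant. Induction gives
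$$\|w(t)-w^*(t)\|+\|g(t)-g^*(t)\|\le C_T\sqrt\alpha\qquad(t\le T).$$

Let $d,d',d^*$ denote $D$, $D(T-1)$, $D^*(T-1)$, each divided by $\sqrt\epsilon$. Then $\operatorname{av}(d'-d^*)^2\le C_T\alpha$. Theorem 3.1(ii) gives $\operatorname{av}d\le C$ and $\operatorname{av}(d-d')\le C\delta+C_T\sqrt\alpha$. For small $\alpha$,
$$\operatorname{av}\frac{(d-d^*)^2}d\le2\operatorname{av}(d-d')+2\operatorname{av}(d'-d^*)^2\le C\delta.\tag{17}$$

**Step 3: the limit direction.** Define
$$w^\dagger_i=\frac{\bar x_i/d_i^*}{\sum_j\bar x_j^2/d_j^*}.$$
Then $\bar x^Tw^\dagger=1$, $\|w^\dagger\|\ge c$ and $\|w^\dagger\|_\infty\le C/\sqrt p$.

We correct $w^\dagger$ to a feasible point. Fix a small absolute constant $\delta_0$. Consider the vectors orthogonal to $\theta$ that vanish on a given set of $\lceil\delta_0p\rceil$ coordinates. On this subspace, $X$ is $\sqrt\alpha/M$ times a standard Gaussian matrix with at least $p/2$ columns. Its $N$th singular value is at least $\sqrt{\alpha p}/(5M)$, except with probability $e^{-p/32}$. For small $\delta_0$, a union bound covers all such coordinate sets.

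Use the set on which $d$ is largest, so that $d_i\le C$ elsewhere. We obtain $u$ with $Xu=-Ew^\dagger$ and $\|u\|_d\le CM\sqrt\alpha$. Since $X(w^\dagger+u)=\mathbf1$, for small $\alpha$ we have
$$\|\widetilde w\|_d\le\|w^\dagger\|_d+\sqrt\delta\le C .$$
By (17) and Cauchy–Schwarz,
$$|\langle w,w^\dagger\rangle_d-\langle w,w^\dagger\rangle_{d^*}|\le C\sqrt\delta\qquad\text{for }w\in\{\widetilde w,w^\dagger\}.$$
Also $\langle\widetilde w,w^\dagger\rangle_{d^*}\ge\|w^\dagger\|_{d^*}^2$, because $\bar x^T\widetilde w\ge1$. Expanding the square and using $d\ge1$, we get
$$\|\widetilde w-w^\dagger\|^2\le\|\widetilde w-w^\dagger\|_d^2\le C\sqrt\delta .$$
The same argument with $d=d^*=\mathbf1$, where no supremum bound is needed, gives $\|\widehat w-\bar x/\|\bar x\|^2\|^2\le C\sqrt\delta$.

**Step 4: the overlaps.** Put
$$\psi_\lambda(y)=\frac y{\sqrt{1+\lambda y^2}},\qquad\varrho(\lambda)=\frac{\mathbb E[\Theta\psi_\lambda(Y)]}{(\mathbb E\psi_\lambda(Y)^2)^{1/2}} .$$
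Each $\psi_\lambda$ is 1-Lipschitz, so the corresponding empirical ratios converge uniformly for $\lambda\in[0,\lambda_+]$. Up to an error $C\delta^{1/4}+o(1)$, we have $m(\widehat w)=\varrho(0)$ and $m(\widetilde w)=\varrho(\lambda)$ for some $\lambda\in[\lambda_-,\lambda_+]$.

In case (i), $\psi_\lambda'(1)/\psi_\lambda(1)=1/(1+\lambda)$. Taylor's formula gives, uniformly on $[0,\lambda_+]$,
$$M^2\big(\varrho(\lambda)^{-2}-1\big)=M^2\frac{\operatorname{Var}\psi_\lambda(Y)}{(\mathbb E\psi_\lambda(Y))^2}\to\frac1{(1+\lambda)^2}\qquad(M\to\infty).$$
Fix $M$ large enough that $\varrho>\varrho(0)$ on $[\lambda_-,\lambda_+]$.

In case (ii), $\mathbb E[\Theta\mid Y]$ is proportional to $Y$. So $\varrho(\lambda)=\varrho(0)\operatorname{corr}(Y,\psi_\lambda(Y))<\varrho(0)$ for $\lambda>0$.

By compactness, both gaps are bounded away from zero on $[\lambda_-,\lambda_+]$. Choose $\delta$ and then $\alpha$ small enough, and use the strict monotonicity of $\mathcal E$. ∎

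***Proof of* Proposition 3.3.** We have $\|w\|_\infty^2=\max_D\|w\|_D^2$, where $D$ ranges over the probability simplex. By the minimax theorem, some such $D$ satisfies $\min_F\|\cdot\|_D=\min_F\|\cdot\|_\infty$. Every $\ell_\infty$ minimizer $w$ then minimizes $\|\cdot\|_D$ on $F$, and $\|w\|_D=\|w\|_\infty$.

Rescale so that $\|A^Tw\|=1$. Since $\bar D=1/p$, the choice $\Gamma=p/k$ gives
$$|m(w)|=|\mu^Tw|\le C\sqrt k\,\|w\|_\infty+o(1)=C\|w\|_D/\sqrt{\Gamma\bar D}+o(1).$$
Lemma 3.4 applies. ∎
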